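# Knowledge Graph Completion by Gradient Flow: Matrix Cores Learn the Consequences of Frequent Path Rules on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Models for knowledge graph completion are usually compared by the logical rules they can represent. We determine which rules they learn in a specific training regime. We study tensor decomposition-based models whose core is the multiplication of a matrix algebra, a family that contains DistMult, ComplEx and QuatE. They are trained by gradient flow on the multiclass log-loss, with weak or no intermediate variables regularization, from a suitably scaled random unitary initialization. The graph has $N\to\infty$ entities, bounded degree, no loops and a fixed number of relations. A polylogarithmic embedding dimension suffices.

Call a pattern of closed walks a rule if it occurs $\Omega(N)$ times, and let $\Gamma$ be the group presented by the rules. With a sufficiently large complex matrix core, every triplet that follows in $\Gamma$ from a walk of bounded length outranks every triplet that follows from no walk. The same holds for ComplEx with $\Gamma$ replaced by its abelianization, and for DistMult with its abelianization modulo 2. These statements hold during an initial phase of training. For complex cores, if each training query has one answer, they still hold after the training set has been fitted.

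As an application, let two relations be random permutations, let a third be their composition, and hide each triplet of the third with probability $q$. In our regime a large matrix core reaches Hits@1 of $1-o(1)$. ComplEx also fits the training set, but reaches at most $q^4+o(1)$.

## 1 Introduction

A knowledge graph (KG) is a set of triplets (head entity, relation, tail entity), or equivalently a binary tensor of order three. Knowledge graph completion (KGC) asks for the true triplets that were not recorded. In a sparse KG each entity occurs in only a few triplets, so much of the available evidence takes the form of rules. A relation may be symmetric, inverse to another relation, or the composition of two others.

Tensor decomposition-based (TDB) models are a standard tool for KGC. Xiao and Cao [2024] write them in one general form, a block-term decomposition with a shared core $\boldsymbol W$. They propose intermediate variables regularization (IVR) for this form, motivated in part by inverse and composed relations. They also give rank conditions on $\boldsymbol W$ under which a model is able to learn symmetry, antisymmetry and inverse rules.

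As is usual in this literature, being able to learn a rule means there that suitable relation embeddings exist. This leaves open the question that matters for completion: *which missing triplets does training infer, and how does the answer depend on the core?* Expressiveness does not settle it, since a fully expressive model can fit the training set together with any completion. Uniform convergence bounds that need many triplets per entity do not settle it either.

We answer this question for matrix algebra cores on bounded-degree KGs, in the regime of Section 3.2. The main idea is to run gradient flow on formal sums of words in the relations. Entity updates multiply relation embeddings along walks. Relation updates replace a relation by the rest of a frequent cycle through it. These substitutions are exactly the steps needed to derive identities in a group, and their coefficients are nonnegative, so derivations cannot cancel. The core then decides which words count as trivial.

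The main contributions of this paper are as follows. All three concern gradient flow with the initialization, weak regularization and time horizons of Section 3.2.

1. We express every score, up to an additive $o(1)$, as a sum over walks in the KG (Theorem 1).
2. For DistMult, ComplEx and large complex matrix cores, we prove that training is sound and complete for an explicit logic of the frequent rules (Theorem 2). This covers symmetry, inversion, compositions of any fixed length, and consequences of several rules that are never witnessed in the data.
3. We give a KG with one composition rule on which two cores both fit the training set, while one has Hits@1 near 1 and the other at most $q^4+o(1)$ (Theorem 3).

## 2 Related Work

**Tensor Decomposition Based Models.** DistMult [Yang et al., 2015], ComplEx [Trouillon et al., 2017] and QuatE [Zhang et al., 2019] multiply real, complex and quaternion coordinates. Matrix-valued embeddings appear in Sutskever and Hinton [2008], and our matrix core is the trace form used by Huh [2025]. Chen et al. [2022] observed that a gradient step on the entity embeddings is a round of message passing. Our expansion over walks starts from that observation. We also follow the relation embeddings, which is where the rules are stored.

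**Logical Rules.** Path ranking [Lao and Cohen, 2010] and rule mining [Galárraga et al., 2013] use path patterns explicitly. For embeddings, most theory concerns representation [Gutiérrez-Basulto and Schockaert, 2018; Sun et al., 2019; Xiao and Cao, 2024]. The idea that ordered composition calls for noncommutative embeddings is known [Xu and Li, 2019; Yang et al., 2020]. Trouillon et al. [2019] test the inference of rules experimentally, and Kim and Kim [2026] study the over-generalization of patterns.

**Learning Algebraic Structure.** Mohamadi et al. [2024] prove generalization bounds for modular addition. Huh et al. [2025] characterize the global minimizers of a sensitivity regularizer on fully observed group tables. Rydel [2026] studies additive composition laws under linear constraints. Here the KG need not be the table of an operation, and the results concern the trajectory of a trilinear model. We know of no earlier soundness and completeness theorem for composition rules under gradient training of TDB models.

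## 3 Methods

Section 3.1 describes the models and Section 3.2 the training procedure. Section 3.3 states the main results.

### 3.1 General Form

Let $\mathcal E$ be a set of $N$ entities and $\mathcal R$ a set of $k$ relations. Let $\mathcal S\subset\mathcal E\times\mathcal R\times\mathcal E$ be a nonempty training set. We assume that every entity occurs in at most $\Delta$ training triplets and that no training triplet has its head equal to its tail. In particular $|\mathcal S|\le\Delta N/2$.

In the general form of Xiao and Cao [2024], an embedding of dimension $D$ consists of $B=D/P$ blocks in $\mathbb R^P$. The score sums a trilinear form $\boldsymbol W$ over the blocks. We identify $\mathbb R^P$ with the algebra $M_p(\mathbb K)$ of $p\times p$ matrices over $\mathbb K\in\{\mathbb R,\mathbb C,\mathbb H\}$ and take its multiplication as a fixed core. With shared head and tail embeddings,

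$$X_{xrz}=\sum_{b=1}^{B}\operatorname{Re}\operatorname{tr}\big(E_x^b\,R_r^b\,(E_z^b)^*\big).\tag{1}$$

For $p=1$ this gives DistMult, ComplEx and QuatE. The family is natural for rules. Representing inverses and compositions asks that the matrices $\boldsymbol W\times_2\boldsymbol r$ be closed under transposition and multiplication. By Wedderburn's theorem, such an algebra is isomorphic to a direct sum of algebras $M_p(\mathbb K)$.

Let $F$ be the free group on $\mathcal R$. Substitute independent Haar-distributed unitary elements $\xi_r\in M_p(\mathbb K)$ for the generators, and put

$$\varphi(g)=\tfrac1p\,\mathbb E\operatorname{Re}\operatorname{tr}g(\xi),\qquad g\in F.$$

For DistMult, $\varphi$ is the indicator that all exponent sums of $g$ are even. For ComplEx, it is the indicator that they are all zero. For $M_p(\mathbb C)$, we have $\varphi(g)\to0$ as $p\to\infty$ for each $g\ne1$ [Voiculescu, 1991].

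### 3.2 Training with Intermediate Variables Regularization

We use the objective of Xiao and Cao [2024] with power $\alpha=2$:

$$J=\sum_{(x,r,z)\in\mathcal S}\Big(-X_{xrz}+\ln\sum_{v\in\mathcal E}e^{X_{xrv}}+\operatorname{reg}(X_{xrz})\Big).\tag{2}$$

Write $|\cdot|$ for the Frobenius norm and let $\gamma=p\dim_{\mathbb R}\mathbb K$. For our cores, $\operatorname{reg}(X_{xrz})$ is the sum over blocks of

$$\begin{aligned}
&(\lambda_1+\gamma\lambda_3)\big(|E_x|^2+|R_r|^2+|E_z|^2\big)
+\lambda_2\big(|E_x|^2|R_r|^2+|R_r|^2|E_z|^2+|E_x|^2|E_z|^2\big)\\
&\qquad+\lambda_4\big(|E_xR_r|^2+|E_zR_r^*|^2+|E_x^*E_z|^2\big).
\end{aligned}$$

**Initialization and scaling.** All blocks start from independent Haar unitary elements, multiplied by $\sigma$ for entities and by $\sigma\sqrt N$ for relations. The two embedding matrices then have comparable Frobenius norms. All parameters follow the gradient flow $\dot\Theta=-(\sigma\sqrt N)^{-1}\nabla J$, where the prefactor only fixes the unit of time. We assume

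$$B\ge(\ln N)^6,\qquad Bp\,\sigma^3\sqrt N=\kappa\ln N,\qquad 0\le\lambda_i\le\frac{\mu\sigma}{2\Delta P\sqrt N}.\tag{3}$$

The numbers $k,\Delta,p,\mu,\kappa$ are fixed as $N\to\infty$. If $N_r$ is the number of training triplets of relation $r$, IVR shrinks $R_r$ at the rate

$$\mu_r=\frac{2(\lambda_1+\gamma\lambda_3)N_r}{\sigma\sqrt N}\in[0,\mu].$$

**Time horizon.** Call $\mathcal S$ *functional* if each query $(x,r,?)$ has at most one training answer. Many-to-one relations are allowed. Fix $M\ge2$. We consider times $t\le T$ in three cases.

- **(a)** $\mathcal S$ and $\mathbb K$ are arbitrary, and $T=1/(8\kappa)$.
- **(b)** $\mathcal S$ is functional, $\mathbb K=\mathbb C$, and $T=M/\kappa$.
- **(c)** $\mathcal S$ is functional, $\mathbb K=\mathbb C$, all $\lambda_i=0$, and $T=N^M$.

### 3.3 Theoretical Analysis

A training triplet $(x,r,z)$ gives a *step* $x\to z$ with letter $r$ and a step $z\to x$ with letter $r^{-1}$. A *walk* is a sequence of consecutive steps, possibly empty. Its *label* is the word formed by their letters. Words need not be reduced.

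Let $\mathcal L$ be the real Banach algebra of formal sums $Z=\sum_{g\in F}Z[g]\,g$ with norm $\|Z\|=\sum_g|Z[g]|(1+|g|)$, where $|g|$ is the reduced length. It has the involution $g^*=g^{-1}$. We extend $\varphi$ linearly to $\mathcal L$.

Suppose each training triplet $f$ has a weight $y_f(t)\in[0,1]$, which its two steps inherit. Define $U_{vx},G_{xz},A_a\in\mathcal L$ by

$$\dot U_{vz}=\sum_{x\xrightarrow{a}z}y\,U_{vx}A_a,\qquad
G_{xz}=\sum_vU_{vx}^*U_{vz},\qquad
\dot A_a=\frac1N\sum_{x\xrightarrow{a}z}y\,G_{xz}-\mu_aA_a.\tag{4}$$

The first sum is over all steps into $z$, and the last is over all steps with letter $a$. Initially $U_{vx}=\delta_{vx}1$ and $A_a=a$. We set $\mu_{r^{-1}}=\mu_r$, so that $A_{a^{-1}}=A_a^*$. System (4) involves neither the core nor the dimension.

Let $\pi_{xrz}$ be the softmax probability of $z$ for the query $(x,r,?)$, and let $n_{xr}$ be the number of training answers to that query.

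**Theorem 1.** *Fix $\delta\in(0,\frac12]$. There is $\kappa_0=\kappa_0(\Delta,M,\delta)$ such that the following holds for $\kappa\ge\kappa_0$, in the setting of Section 3.2, with probability $1-O(N^{-3})$. The residuals $y_{xrz}=1-n_{xr}\pi_{xrz}$ of the training triplets stay in $[0,1]$ for $t\le T$. With these weights in (4),*

$$X_{xrz}(t)=\kappa\ln N\cdot\varphi\big(A_r(t)^*G_{xz}(t)\big)+o(1)\tag{5}$$

*uniformly over all triplets and all $t\le T$. In cases (b) and (c), if $\mu\le1$, every training triplet has probability $\pi_{xrz}\ge1-\delta$ for all $t\in[2/\kappa,T]$.*

The element $G_{xz}$ is a sum over the walks from $x$ to $z$, so (5) is a path ranking formula. We next determine which walks count.

Consider a sequence of training sets with $N\to\infty$. The *support* of a word is the number of closed walks with that label. Assume that for each word the support divided by $N$ converges. Every sequence has a subsequence with this property. A nonempty word is a *rule* if its limit is positive. Symmetry of $r$ corresponds to the word $rr$, inversion to $r_1r_2$, and composition to $r_1r_2r_3^{-1}$.

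Let $\Gamma=\langle\mathcal R\mid w=1\text{ for every rule }w\rangle$. We attach a group to each of three cores.

| Core | Group $\Gamma_W$ |
|---|---|
| $M_p(\mathbb C)$ with $p$ large | $\Gamma$ |
| ComplEx | the abelianization $\Gamma^{\rm ab}$ |
| DistMult | $\Gamma^{\rm ab}/2\Gamma^{\rm ab}$ |

A triplet $(x,r,z)$ is *$L$-entailed* if some walk from $x$ to $z$ of length at most $L$ has a label equal to $r$ in $\Gamma_W$.

**Theorem 2.** *Take such a sequence, one of these three cores, and the setting of Theorem 1. Fix $L$ and $t_0>0$. There is $\beta>0$, independent of $p$, with the following property. For every $\varepsilon>0$ there are $L'$ and $p_0$ such that, with probability $1-O(N^{-3})$, for all $t\in[t_0,T]$:*

1. *(Completeness.) Every $L$-entailed triplet has $X_{xrz}(t)\ge\beta\ln N$.*
2. *(Soundness.) Every triplet that is not $L'$-entailed has $|X_{xrz}(t)|\le\varepsilon\ln N$.*

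*For the matrix core, $p$ is any fixed integer with $p\ge p_0$.*

The proofs are in Appendices A and B. Taking $\varepsilon<\beta$ gives the ranking stated in the abstract.

Completeness includes the chaining of rules. If $r_1r_2\Rightarrow r_3$ and $r_3r_4\Rightarrow r_5$ are frequent, the model infers $r_5$ along a walk $r_1r_2r_4$. It does so even if the intermediate $r_3$-triplet is missing and the combined rule has no instance in the training set.

Soundness implies that accidental cycles do no global harm, because patterns with $o(N)$ occurrences do not enter $\Gamma$. The KG therefore need not embed in a Cayley graph of $\Gamma$.

Both statements are relative to group logic. This logic treats $rr^{-1}$ as trivial, which is exact for one-to-one relations and is a collaborative filtering step otherwise. It also accepts every frequent rule, whatever its confidence. If conflicting frequent rules make $\Gamma$ trivial, Theorem 2 only separates nearby entities from distant ones, and the finer ranking must be read from (5).

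## 4 Examples

We now apply the theorems to KGs whose base relations are random.

### 4.1 Settings

Let $m$ base relations be independent uniform permutations of $\mathcal E$. Each remaining relation is the composition prescribed by a fixed nontrivial reduced word in the base relations and their inverses. Hide each triplet of a composed relation independently with probability $q\in(0,1)$. The training set consists of all other triplets except loops. It is functional, with $\Delta=2k$.

Hits@1 is the fraction of hidden triplets whose tail has a strictly larger score than every other entity.

### 4.2 Results

**Theorem 3.** *Train on this KG as in case (b) or (c), with $\mu\le1$ and $\kappa\ge\kappa_1(k,M,\delta)$. The following hold with probability $1-o(1)$, for all $t\in[2/\kappa,T]$.*

1. *With the core $M_p(\mathbb C)$, for every sufficiently large fixed $p$, Hits@1 is $1-o(1)$.*
2. *With ComplEx, for two base relations $a,b$ and one composed relation $c=ab$, Hits@1 is at most $q^4+o(1)$.*

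*In both cases every training triplet has probability at least $1-\delta$.*

ComplEx meets all three rank conditions of Xiao and Cao [2024], and by Theorem 2 it gives almost every hidden triplet a positive score. It fails because its logic also identifies $aca^{-1}$ with $c$, and this false inference receives the larger score.

### 4.3 The Overlapped Trace Norm

Xiao and Cao [2024] relate inverse and composed relations to a small overlapped trace norm $\sum_{i=1}^3\|\boldsymbol X_{(i)}\|_*^{\alpha/2}$. That norm does not account for the inference in Theorem 3.

**Proposition 1.** *Suppose no two training triplets agree in two coordinates. Among all tensors equal to 1 on $\mathcal S$, the overlapped trace norm is minimized by the tensor that vanishes off $\mathcal S$.*

The KG with $c=ab$ satisfies this hypothesis after $o(N)$ triplets are deleted.

## 5 Conclusion

We identified the inference that gradient flow performs in a family of TDB models on bounded-degree KGs. In our regime, training extracts the frequent cycle patterns and derives their consequences in a group determined by the core.

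The results have several limitations. They use a particular initialization and a fixed core, and the required matrix size is not explicit. For queries with several answers they cover only a phase that ends before the training set is fitted. The IVR coefficients vanish as $N$ grows and may be zero, so the theorems attribute rule learning to the core and the dynamics, and do not explain the empirical gains of IVR. Strong regularization, learned cores and the limit $t\to\infty$ remain open.

## A Logical Rules

This appendix concerns system (4) alone. Put $T_0=1/(14\Delta)$ and assume $(M+3)/\kappa\le T_0$. The weights are arbitrary continuous functions $[0,T_0]\to[0,1]$. Weights given on a shorter interval are extended by constants. Write $s_{xrz}=\varphi(A_r^*G_{xz})$, and set $y_{xrz}=0$ off $\mathcal S$.

For a walk $\omega$ with letters $a_1,\dots,a_\ell$ and step weights $y_1,\dots,y_\ell$, define

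$$U_\omega(t)=\int_{0<t_1<\dots<t_\ell<t}\prod_{i=1}^{\ell}y_i(t_i)A_{a_i}(t_i)\,dt_1\cdots dt_\ell,$$

with the product taken from left to right. Cut $\omega$ after $i$ steps. Let $\omega_i^-$ be the first part reversed and $\omega_i^+$ the second part, and put $G_\omega=\sum_{i=0}^\ell U_{\omega_i^-}^*U_{\omega_i^+}$.

Thus $G_\omega$ is an integral of products $A_{a_1}(t_1)\cdots A_{a_\ell}(t_\ell)$ against a nonnegative measure of mass at most $(2t)^\ell/\ell!$.

**Lemma 1.** *System (4) has a unique solution on $[0,T_0]$, and all its coefficients are nonnegative. We have $G_{xz}=\sum_{\omega:x\to z}G_\omega$ and*

$$\|A_a\|\le3,\qquad\sum_v\|U_{vx}\|\le2,\qquad\sum_x\|U_{vx}\|\le2,\qquad\|G_\omega\|\le\frac{(6t)^{|\omega|}}{|\omega|!}.\tag{6}$$

*With implied constants depending only on $\Delta$, we have $A_a=e^{-\mu_at}a+O(t^2)$, $s_{xrz}(0)=0$, and*

$$\dot s_{xrz}=-\mu_rs_{xrz}+2e^{-2\mu_rt}\big(y_{xrz}+\varphi(r^2)\,y_{zrx}\big)+O(t).\tag{7}$$

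*Proof.* The system is locally Lipschitz. Write its last equation as

$$A_a(t)=e^{-\mu_at}a+\int_0^te^{-\mu_a(t-t')}\frac1N\sum_{x\xrightarrow{a}z}y\,G_{xz}(t')\,dt'.\tag{8}$$

Picard iteration in this form preserves nonnegativity. Iterating the first equation gives $U_{vx}=\sum_{\omega:v\to x}U_\omega$, and hence the expansion of $G_{xz}$.

At most $\Delta^\ell$ walks of length $\ell$ start, or end, at a given entity. As long as $\|A_a\|\le3$, both sums in (6) are therefore at most $e^{3\Delta t}\le2$, and $\|G_{xz}\|\le4$. Then (8) gives $\|A_a\|\le2+2\Delta t<3$. So the solution extends to $T_0$ and satisfies (6).

It follows that $G_{xz}=\delta_{xz}1+O(t)$. Since there are no loops, the sum in (8) is $O(Nt)$, which gives the estimate for $A_a$. Next,

$$\dot G_{xz}=\sum_{x\xrightarrow{a}v}yA_aG_{vz}+\sum_{v\xrightarrow{a}z}yG_{xv}A_a
=2\sum_{\text{steps from }x\text{ to }z}y\,e^{-\mu_at}a+O(t).$$

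The symmetry $\xi_r\mapsto-\xi_r$ gives $\varphi(r^{-1})=0$, and $\varphi(r^{-1}a)=0$ unless $a=r^{\pm1}$. Differentiating $\varphi(A_r^*G_{xz})$ now yields (7). ∎

In particular, the walks of length $\ell$ from one entity contribute total norm at most $1/\ell!$.

For the three cores of Theorem 2, define a subgroup $K\le F$. It is $\{1\}$ for the matrix core, the elements with zero exponent sums for ComplEx, and the elements with even exponent sums for DistMult. Elements of $K$ are trivial in $\Gamma_W$. Put $\psi(Z)=\sum_{g\in K}Z[g]$.

**Lemma 2 (Soundness).** *If $(x,r,z)$ is not $L'$-entailed, then*

$$0\le\psi(A_r^*G_{xz})\le3\sum_{\ell>L'}\frac1{\ell!}+o(1),$$

*uniformly in the triplet, the weights and $t\le T_0$.*

*Proof.* For a word $w$, let $\operatorname{off}_w(Z)$ be the sum of $Z[g]$ over those $g$ that differ from $w$ in $\Gamma_W$. Let $h=\max_a\sup_{t\le T_0}\operatorname{off}_a(A_a(t))$.

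A product $g_1\cdots g_\ell$ can differ from $a_1\cdots a_\ell$ in $\Gamma_W$ only if some $g_i$ differs from $a_i$. Summing over all walks from $x$ gives

$$\sum_\omega\operatorname{off}_{\operatorname{label}(\omega)}(G_\omega)\le\sum_{\ell\ge1}\Delta^\ell\,\ell\,3^{\ell-1}h\,\frac{(2t)^\ell}{\ell!}\le\frac{e}{3}h\le h.\tag{9}$$

A step $x\xrightarrow{a}z$ together with a walk from $x$ to $z$ labelled $w$ is the same thing as a closed walk labelled $wa^{-1}$. So walks whose label differs from $a$ in $\Gamma_W$ contribute to the integrand of (8) a mass of at most

$$\zeta_N=\max_a\sum_{w\ne a\text{ in }\Gamma_W}\frac{\operatorname{support}(wa^{-1})}{N\,\Delta^{|w|}\,|w|!}.$$

None of these words $wa^{-1}$ is a rule, so each term tends to zero. The terms with $|w|=\ell$ sum to at most $\Delta/\ell!$. By dominated convergence, $\zeta_N\to0$. Equations (8) and (9) give $h\le T_0(\Delta h/2+\zeta_N)$, and hence $h\le\zeta_N$.

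Finally, suppose $g^{-1}g'\in K$, where $g$ comes from $A_r$ and $g'$ from $G_{xz}$. Then in $\Gamma_W$ either $g\ne r$ or $g'=r$. The first case contributes at most $4h$. In the second case, walks of length at most $L'$ contribute at most $3h$ by (9), because their labels differ from $r$. Longer walks contribute at most $3\sum_{\ell>L'}1/\ell!$. ∎

**Lemma 3 (Completeness).** *Suppose all weights are at least $1/2$ on $[0,1/(8\kappa)]$. For every $L$ and $t_0>0$ there is $\beta_0>0$, independent of the weights, such that for large $N$ every $L$-entailed triplet has $\psi(A_r^*G_{xz})\ge\beta_0$ on $[t_0,T_0]$.*

*Proof.* The set of rules is closed under cyclic shifts and inversion. Let $(\Sigma_a)$ be the smallest family of subsets of $F$ such that

$$a\in\Sigma_a,\qquad\Sigma(w)\subset\Sigma_a\ \text{ whenever }wa^{-1}\text{ is a rule}.\tag{10}$$

Here $\Sigma(a_1\cdots a_\ell)=\Sigma_{a_1}\cdots\Sigma_{a_\ell}$, and the empty word gives $\{1\}$. By symmetry, $\Sigma_{a^{-1}}=\Sigma_a^{-1}$.

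*Step 1: these elements have positive coefficients.* Call a coefficient *positive* if, for each $t_0>0$, it is bounded below on $[t_0,T_0]$ by a positive constant, uniformly in the weights and in large $N$. By (8), $A_a[a]\ge e^{-\mu T_0}$.

Suppose $A_{a_i}[g_i]$ is positive for $i=1,\dots,\ell$. Put $t'=\min(t_0,1/(8\kappa))$ and restrict the integral defining $U_\omega$ to times in $[t'/2,t']$. Since $G_\omega\ge U_\omega$ coefficientwise, $G_\omega[g_1\cdots g_\ell]$ is positive, uniformly over all walks $\omega$ labelled $a_1\cdots a_\ell$.

If moreover $a_1\cdots a_\ell a^{-1}$ is a rule, then $\Omega(N)$ such walks occur in (8). Restricting that integral to $[t'/2,t']$ shows that $A_a[g_1\cdots g_\ell]$ is positive.

By induction on (10), $A_a[g]$ is positive for every $g\in\Sigma_a$. Likewise $G_\omega[g]$ is positive for every $g\in\Sigma(\operatorname{label}(\omega))$.

*Step 2: if $w=1$ in $\Gamma$, then $1\in\Sigma(w)$.* Inserting a pair $aa^{-1}$ into a word can only enlarge its set $\Sigma$. So we may assume that $w$ is reduced. For the same reason, the inclusion in (10) also holds when $wa^{-1}$ is the cyclic reduction of a rule: reinsert the cancelled pairs, leaving the letter $a^{-1}$ in place. We may therefore present $\Gamma$ by the nonempty cyclic reductions of the rules.

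We use van Kampen's lemma [Lyndon and Schupp, 1977, Section V.1]. It provides a finite connected plane graph with labelled edges whose outer boundary reads $w$. Each bounded face reads a relator, up to cyclic shift and inversion.

If there is a bounded face, some edge separates a bounded face from the outer face, because the dual graph is connected. Delete this edge. The graph stays connected. In the boundary word, one letter $a$ is replaced by a word $w'$ such that $w'a^{-1}$ is a relator. By (10), the new boundary word has its set $\Sigma$ contained in that of the old one.

Repeating this leaves a tree. The boundary word of a tree is trivial in $F$, so its set $\Sigma$ contains $1$. Hence $1\in\Sigma(w)$.

*Step 3: for ComplEx and DistMult, if $w=1$ in $\Gamma_W$, then $\Sigma(w)\cap K\ne\emptyset$.* Let $\chi$ be the exponent sum map from $F$ to $\mathbb Z^k$ or $(\mathbb Z/2)^k$, so that $K=\ker\chi$. Put $V_a=\chi(\Sigma_a)-\chi(a)$, a set that contains $0$.

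If $a$ occurs in a rule, its relation has $\Omega(N)$ triplets. Walking back and forth along them shows that $aa^{-1}aa^{-1}$ is a rule. Thus $\Sigma_a\Sigma_a^{-1}\Sigma_a\subset\Sigma_a$. It follows that $V_a$ is a subgroup and $V_{a^{-1}}=V_a$.

For a rule $u=a_1\cdots a_\ell a^{-1}$, (10) gives $\chi(u)+\sum_iV_{a_i}\subset V_a$. Hence $\chi(u)\in V_a$ and $V_{a_i}\subset V_a$.

Divide the relations into classes, generated by occurrence in a common rule. By cyclic shifts, $V_a$ is constant on each class and contains $\chi(u)$ for every rule $u$ over that class.

If $w=1$ in $\Gamma_W$, then $\chi(w)$ is an integer combination of the vectors $\chi(u)$. Different classes use disjoint coordinates, so the classes that do not meet $w$ can be dropped from this combination. Therefore $-\chi(w)\in\sum_{a\text{ in }w}V_a$, which is the claim.

*Step 4.* Let $\omega$ be an entailing walk with label $w$. Apply Step 2 or 3 to $r^{-1}w$. We obtain $g\in\Sigma_r$ and $g'\in\Sigma(w)$ with $g^{-1}g'\in K$. By nonnegativity, $\psi(A_r^*G_{xz})\ge A_r[g]\,G_\omega[g']$, which is bounded below by Step 1. There are finitely many pairs $(r,w)$ with $|w|\le L$, so one constant serves for all. ∎

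## B Proofs

### B.1 Comparison with the formal system

Regard an embedding as an element of the algebra $M_p(\mathbb K)^B$. On this algebra let $\tau(Z)=(Bp)^{-1}\sum_b\operatorname{Re}\operatorname{tr}Z^b$ and $\|Z\|_2=\tau(Z^*Z)^{1/2}$. Let $\|Z\|_\infty$ be the largest operator norm of a block. Multiplication by $Z$ on either side increases $\|\cdot\|_2$ by a factor of at most $\|Z\|_\infty$.

Put $e_x=E_x/\sigma$ and $\rho_r=R_r/(\sigma\sqrt N)$, with initial values $e_x^0$ and $\xi_r$. By (3),

$$X_{xrz}=\kappa\ln N\cdot S_{xrz},\qquad S_{xrz}=\tau(\rho_r^*e_x^*e_z).$$

With $Y_{xrz}=\mathbf 1_{\mathcal S}(x,r,z)-n_{xr}\pi_{xrz}$, the gradient flow is

$$\dot e_x=\sum_{r,v}\big(Y_{vrx}\,e_v\rho_r+Y_{xrv}\,e_v\rho_r^*\big)+d_x,\qquad
\dot\rho_r=\frac1N\sum_{x,z}Y_{xrz}\,e_x^*e_z-\mu_r\rho_r+d_r.\tag{11}$$

The terms $d_x,d_r$ contain the remaining IVR gradients. Let $\lambda=\max_i\lambda_i$. While all $\|e_x\|_\infty,\|\rho_r\|_\infty\le2$, these terms have operator norm

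$$O\Big(\frac{\lambda(1+\sigma^2N)}{\sigma\sqrt N}\Big)=O(N^{-1}+\sigma^2)=O(N^{-1/4}).$$

We need only one random event. Let $\eta=\sqrt{8\ln N/B}$. For a word $w$ of length $n$ in the elements $e_x^0,\xi_r$ and their adjoints, $\tau(w)$ is an average of $B$ independent variables in $[-1,1]$. By Hoeffding's inequality,

$$|\tau(w)-\mathbb E\tau(w)|\le\eta\sqrt n\tag{12}$$

fails with probability at most $2N^{-4n}$. There are at most $(4N)^n$ such words when $N\ge k$. So (12) holds for all words of all lengths with probability $1-O(N^{-3})$.

We work on this event from now on. The remaining arguments are deterministic, so the weights may depend on the initialization. Note that $\mathbb E\tau(w)=0$ if some $e_v^0$ or its adjoint occurs exactly once in $w$.

**Lemma 4.** *Let (11) hold on $[0,t_1]$, where $t_1\le T_0$. Suppose that $Y=y\in[0,1]$ on $\mathcal S$ and $Y=-\Pi$ off $\mathcal S$, where $\Pi$ vanishes on $\mathcal S$ and*

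$$0\le\Pi_{xrz}\le N^{-1/4},\qquad\sum_{r,z}\Pi_{xrz}\le\Delta,\qquad\sum_{x,r}\Pi_{xrz}\le\Delta.\tag{13}$$

*Then $|S_{xrz}-s_{xrz}|=O(\sqrt\eta+N^{-1/8})=o(1/\ln N)$, uniformly on $[0,t_1]$.*

*Proof.* While the operator norms are at most 2, the right sides of (11), without the decay term, have operator norm at most $13\Delta$ for large $N$. The norms start at 1 and $13\Delta T_0<1$, so they stay at most 2.

Substitute $\xi_r$ for the generators in (4), and define

$$\hat e_x=\sum_ve_v^0\,U_{vx}(\xi),\qquad\hat\rho_r=A_r(\xi).$$

These have operator norm at most 3. We show that they nearly solve (11) with the same coefficients $Y$. Apart from $d_x,d_r$, there are two sources of error.

*Negative examples.* Let $(\nu_x)$ be nonnegative, with $\sum_x\nu_x\le\Delta$ and $\max_x\nu_x\le N^{-1/4}$. Then $\sum_x\nu_x\hat e_x=\sum_ve_v^0Z_v(\xi)$, where $Z_v=\sum_x\nu_xU_{vx}$. By (6),

$$\sum_v\|Z_v\|\le2\Delta,\qquad\max_v\|Z_v\|\le2N^{-1/4}.$$

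Expand the squared $\|\cdot\|_2$ norm. Terms with equal entity indices contribute at most $\sum_v\|Z_v\|^2\le4\Delta N^{-1/4}$. Every other term is a word of mean zero. By (12) these contribute $O(\eta)$, since the factors $1+|g|$ in the norm of $\mathcal L$ absorb $\sqrt n$.

Apply this to the rows and columns of each slice of $\Pi$. All terms of (11) that involve $\Pi$, evaluated at $(\hat e,\hat\rho)$, sum to an element of $\|\cdot\|_2$ norm $O(\sqrt\eta+N^{-1/8})$.

*Cross terms.* Since $e_v^0$ is unitary,

$$\hat e_x^*\hat e_z=G_{xz}(\xi)+\sum_{v\ne v'}U_{vx}(\xi)^*(e_v^0)^*e_{v'}^0U_{v'z}(\xi).\tag{14}$$

In the equation for $\rho_r$, the last sum is weighted by $y_{xrz}/N$ and summed over $x,z$. The result is a combination of words $g^{-1}(e_v^0)^*e_{v'}^0g'$. By (6), its coefficients, weighted by $(1+|g|)(1+|g'|)$, have total mass at most $2\Delta$. Those with a prescribed $v$, or a prescribed $v'$, have mass at most $4\Delta/N$.

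Expand the squared norm into pairs of such words, with indices $(v,v')$ and $(\tilde v,\tilde v')$. Pairs with $v\in\{\tilde v,\tilde v'\}$ contribute at most $16\Delta^2/N$. In every other pair $e_v^0$ occurs exactly once, so those contribute $O(\eta)$. This error therefore has norm $O(\sqrt\eta+N^{-1/2})$.

For fixed $Y$, the polynomial vector field in (11) is $O(1)$-Lipschitz on the operator norm ball of radius 3. Here distance is the maximum of $\|\cdot\|_2$ over entities and relations, and we use (13) and the degree bound. Grönwall's inequality gives

$$\max_x\|e_x-\hat e_x\|_2+\max_r\|\rho_r-\hat\rho_r\|_2=O(\sqrt\eta+N^{-1/8}).$$

Finally, (12) and (14) give $\tau(\hat\rho_r^*\hat e_x^*\hat e_z)=s_{xrz}+O(\eta)$. Since $B\ge(\ln N)^6$, we have $\sqrt\eta=O((\ln N)^{-5/4})$. ∎

### B.2 Proof of Theorem 1

**Cases (a) and (b).** Here $\Pi_{xrz}=n_{xr}\pi_{xrz}$ off $\mathcal S$. The middle condition in (13) and the bound $y\le1$ always hold. In case (b), $y\ge0$ always holds as well. The other hypotheses of Lemma 4 hold strictly at time 0, because (12) makes all initial scores $o(1)$.

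We show that these hypotheses remain strict for as long as they hold and $t\le T$. By continuity they then hold up to $T$. While they hold, Lemma 4 gives (5).

Call $x$ and $z$ *near* if a walk of length at most $\ell_0=\lceil\ln\ln N\rceil$ joins them. Each entity is near to $N^{o(1)}$ entities. If $x$ and $z$ are not near, then $|s_{xrz}|\le3\sum_{\ell>\ell_0}1/\ell!=o(1/\ln N)$, so $X_{xrz}=o(1)$. Hence every softmax denominator is at least $(1-o(1))N$, even without the training answers.

By (7), $|s_{xrz}|\le4t+Ct^2$ with $C=C(\Delta)$. If $\mathbb K=\mathbb C$, then $\varphi(r^2)=0$, so $|s_{xrz}|\le Ct^2$ off $\mathcal S$. For $\kappa_0$ large, we obtain $X_{xrz}\le0.6\ln N$ in two situations:

- for all triplets, when $t\le1/(8\kappa)$;
- for all triplets off $\mathcal S$, when $\mathbb K=\mathbb C$ and $t\le(M+3)/\kappa$.

These triplets have $\pi_{xrz}\le2N^{-0.4}$. It follows that $\Pi<N^{-1/4}$, and that $y=1-o(1)$ up to time $1/(8\kappa)$. Separating near heads from the others gives

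$$\sum_{x,r}\Pi_{xrz}\le(1+o(1))\frac{|\mathcal S|}N+N^{-0.4+o(1)}<\Delta.$$

This proves (5) in cases (a) and (b).

**Fitting the training set.** In case (b), the wrong answers to a training query contribute $(1+o(1))N$ to its softmax denominator. So, uniformly over $f\in\mathcal S$,

$$y_f=\frac{1+o(1)}{1+N^{\kappa s_f-1}}.\tag{15}$$

If $\mu\le1$, then (7) gives $\dot s_f=2y_f+O(t)$. For $\kappa_0$ large, this is at least $2y_f-\delta/6$.

Put $s^*=\kappa^{-1}\big(1+\ln(2/\delta)/\ln N\big)$. By (15), $\dot s_f\ge2/3$ when $s_f\le1/\kappa$, and $\dot s_f\ge\delta/2$ when $s_f\le s^*$. Thus $s_f$ reaches $s^*$ by time $3/(2\kappa)+o(1)$ and never falls below it again. For $s_f\ge s^*$, (15) gives $y_f\le\delta$.

**Case (c).** Let $\bar y=\max_fy_f>0$ and change time to $\theta=\int_0^t\bar y$. There is no regularization, so (4) and (11) keep their form, with $y/\bar y$ and $Y/\bar y$ in place of $y$ and $Y$. For a training triplet $f=(x,r,z)$ and $v\ne z$,

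$$\frac{\Pi_{xrv}}{\bar y}=\frac{y_f}{\bar y}\cdot\frac{e^{X_{xrv}}}{\sum_{v'\ne z}e^{X_{xrv'}}}.$$

The first factor is at most 1, and our lower bound on denominators did not use the training answers. The preceding continuity argument therefore proves (5) and (15) for $\theta\le(M+3)/\kappa$.

By (15), a triplet $f$ that minimizes $s_f$ has $y_f/\bar y=1-o(1)$. So (7) shows that $\min_fs_f$ increases with $\theta$ at rate at least 1. Hence $\bar y\le2N^{1-\kappa\theta}$.

The passage from $\theta=(M+2)/\kappa$ to $(M+3)/\kappa$ thus takes original time at least $N^{M+1}/(2\kappa)$, which exceeds $N^M$ for large $N$. So all $t\le T$ are covered. By case (b), $\min_fs_f\ge s^*$ at $t=2/\kappa$. This minimum increases afterwards, so the training set remains fitted. ∎

### B.3 Proof of Theorem 2

Put $\theta=t$ in cases (a) and (b). Section B.2 shows that (5) holds for system (4) run to a time $\theta\le T_0$, with weights at least $1/2$ on $[0,1/(8\kappa)]$. In all three cases, $t\ge t_0$ implies $\theta\ge\frac12\min(t_0,1/(8\kappa))$. So Lemmas 2 and 3 apply, with constants that do not involve $p$.

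For DistMult and ComplEx, $\varphi=\psi$. For the matrix core, $\|A_r^*G_{xz}\|\le12$ gives

$$\big|(\varphi-\psi)(A_r^*G_{xz})\big|\le12\sup_{g\ne1}\frac{|\varphi(g)|}{1+|g|}.$$

The right side tends to zero as $p\to\infty$, because $|\varphi|\le1$ and $\varphi(g)\to0$ for each $g\ne1$.

Take $\beta=\kappa\beta_0/2$. Choose $L'$ so that $3\kappa\sum_{\ell>L'}1/\ell!\le\varepsilon/3$. Choose $p_0$ so that the last display is at most $\min(\beta_0/3,\varepsilon/(3\kappa))$ for $p\ge p_0$. Both claims follow for large $N$. ∎

### B.4 Proof of Theorem 3

A fixed nontrivial word in independent uniform permutations has $o(N)$ fixed points in probability [Nica, 1994]. So, before hiding, the ball of any fixed radius around all but $o(N)$ entities agrees with a ball in a Cayley graph. This is the Cayley graph of the free group $F_m$ on the base relations, with all $k$ relations as generators.

A word that is nontrivial in $F_m$ therefore has support $o(N)$. A word that is trivial in $F_m$ has support $((1-q)^j+o(1))N$ by Chebyshev's inequality, where $j$ is the number of distinct composed triplets on its closed walk in the Cayley graph. Hence $\Gamma=F_m$.

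Every subsequence has a further subsequence along which these countably many limits hold almost surely. We may thus condition on the KG and apply Theorem 2. The limits are deterministic, so the constant $p_0$ is too.

**Part 1.** If a walk from $x$ has a label equal to $r$ in $F_m$, it ends at the true answer to $(x,r,?)$. So no wrong answer is entailed. Each hidden triplet is entailed by the walk along its defining word, except for the $o(N)$ triplets whose walk uses a deleted loop. Apply Theorem 2 with $\varepsilon=\beta/2$ and with $L$ the maximum length of a defining word.

**Part 2.** Consider a hidden triplet $(x,c,z)$ whose neighbourhood agrees with the Cayley graph. That graph consists of triangles joined at vertices in a tree pattern. Once the $c$-edge from $x$ to $z$ is removed, the only walk of length at most 3 between them is the one labelled $ab$.

In $F$ the letters $a,b,c$ are distinct generators, so $\varphi(c^{-1}ab)=0$. Lemma 1 and $\theta\le(M+3)/\kappa$ give

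$$s_{xcz}=O(\theta^2)\,\varphi(c^{-1}ab)+O(\theta^4)=O(M^4\kappa^{-4}).$$

For $u\in\{a,b,a^{-1},b^{-1}\}$, consider the walk $\omega$ from $x$ labelled $ucu^{-1}$. It ends at a wrong answer $z'$, since $u$ does not commute with $ab$. If its middle triplet is not hidden, it is a walk in the training set.

For ComplEx, $\varphi\ge0$ and $\varphi(c^{-1}ucu^{-1})=1$. Using only the interval $[0,1/(8\kappa)]$, and $\mu\theta\le1$, we get

$$s_{xcz'}\ge A_c[c]\;U_\omega[ucu^{-1}]\ge\frac{e^{-4}}{6\,(16\kappa)^3}.$$

For $\kappa_1$ large, this is more than twice the bound on $s_{xcz}$. By (5), $z'$ then outranks $z$.

Apart from $o(N)$ exceptions, a hidden triplet can thus be ranked first only if four other specified triplets are also hidden. By Chebyshev's inequality, this holds for a fraction $q^4+o(1)$ of the hidden triplets. The statement about training probabilities is part of Theorem 1. ∎

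### B.5 Proof of Proposition 1

Let $\boldsymbol X^0$ be the indicator tensor of $\mathcal S$. By hypothesis, the rows of each unfolding $\boldsymbol X^0_{(i)}$ have disjoint supports. Normalize its nonzero rows to obtain a matrix $\boldsymbol Z$ of operator norm 1, supported on $\mathcal S$. Every tensor $\boldsymbol X$ equal to 1 on $\mathcal S$ satisfies

$$\|\boldsymbol X_{(i)}\|_*\ge\langle\boldsymbol Z,\boldsymbol X_{(i)}\rangle=\langle\boldsymbol Z,\boldsymbol X^0_{(i)}\rangle=\|\boldsymbol X^0_{(i)}\|_*.$$

So $\boldsymbol X^0$ minimizes all three trace norms at once. ∎
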